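# Bounded Extremum Seeking in High Dimension: Near-Linear Sampling Cost from Jittered Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic bounded extremum seeking (ES) imitates Langevin dynamics using one value of the energy per step and no memory of earlier values. We determine, up to logarithms, how its cost grows with the dimension $d$. With the customary evenly spaced dither frequencies, a fixed accuracy per coordinate requires a base frequency of order $d^2$, even for a Gaussian target. Moving each frequency once, by a random fraction of the grid spacing, lowers this to $d\log^5 d$. One such draw serves all smooth energies, including nonconvex and time-varying ones, and no choice of frequencies achieves $O(d)$. The resulting algorithm samples smooth log-Sobolev targets to Wasserstein error $\delta\sqrt d$ with $\tilde O(d/\delta^2)$ evaluations and tracks them as they drift. This dependence on $d$ is nearly optimal among all value-only algorithms. The tracking horizon enters only logarithmically, but it cannot be infinite: at every finite frequency, the ES diffusion for the standard Gaussian is transient.

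## 1 Introduction

Many generative models and physical systems expose an energy $J(x,t)$ through its values alone, and that energy may change during sampling. For this setting, Scheinker [1] proposed the feedback law

$$
dx_j=\sqrt{\alpha\omega_j}\,\cos\big(\omega_jt+kJ(x,t)\big)\,dt+\sigma\,dw_j,\qquad \omega_j=\omega r_j,\quad j=1,\dots,d. \tag{1}
$$

He proved that, for distinct ratios $r_j$ and $\omega\to\infty$, its paths approach those of

$$
d\bar x=-\gamma\nabla J(\bar x,t)\,dt+\sigma\,dw,\qquad \gamma=k\alpha/2. \tag{2}
$$

An implementation uses on the order of $\omega$ evaluations per unit time. The usefulness of the method therefore depends on how large $\omega$ must be.

Two questions about this are left open in [1]. First, the sufficient frequencies proved there range from about $d^4$ to $d^{10}$, while the lower bound is linear. A heuristic predicts $d\,\mathrm{polylog}\,d$ for evenly spaced ratios [1, App. F]. Second, long-time accuracy is obtained only under an unproved hypothesis, called (W) [1, App. A.6].

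A target $\pi\propto e^{-J}$ satisfies $\mathbb E_\pi|\nabla J|^2=\mathbb E_\pi\Delta J$. With curvature of order one, its samples and gradients have size $\sqrt d$. We therefore allow gradients of that size and call $|x-\bar x|/\sqrt d$ the *error per coordinate*. Our contributions are as follows.

**Averaging with sharp dimension dependence.** For jittered ratios, the error per coordinate is $\tilde O(\sqrt{d/\omega})$ (Theorem 1). This holds for the SDE, for a finite-step algorithm, and for deterministic ES. It is sharp up to logarithms over the class of energies considered.

**Sampling and tracking.** At a frequency nearly linear in $d$, ES samples and tracks log-Sobolev targets without any convexity assumption (Theorem 2).

**The role of the frequency design.** Even spacing has threshold $d^2$, up to logarithms, and every design has a superlinear threshold (Theorem 3). The prediction of [1] is thus false for even spacing and true per coordinate after jittering, and a logarithmic loss is unavoidable.

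**No stationary law.** Hypothesis (W), and the conclusion drawn from it, fail for the standard Gaussian (Theorem 4).

**Scope of claims.** The gains $k,\alpha$ are fixed as $d$ grows. Constants are dimension-free but may depend exponentially on the smoothness and log-Sobolev parameters. The sampling guarantee is in Wasserstein distance, not total variation.

## 2 Background

### 2.1 Langevin dynamics and gradient-free sampling

For $\gamma=1$ and $\sigma=\sqrt2$, equation (2) is the Langevin diffusion. A law $\pi$ satisfies the log-Sobolev inequality $\mathrm{LSI}(\lambda)$ if $\mathrm{KL}(\mu\|\pi)\le\frac1{2\lambda}\mathbb E_\mu|\nabla\log\frac{d\mu}{d\pi}|^2$ for all $\mu$.

Zeroth-order Langevin methods [2] and random-walk Metropolis [3] already have good dimension dependence for static, well-conditioned log-concave targets. For Metropolis it is nearly linear even in total variation. Both methods compare values of $J$ at different points. The law (1) stores no value, rejects no move, and has bounded drift.

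### 2.2 Bounded extremum seeking

The deterministic form of (1) is due to Scheinker and Krstić [4], and its usual analysis is Lie-bracket averaging [5]. Bandwidth and frequency separation in multivariable ES are discussed in [6, 7]. Long-time results for other stochastic ES laws appear in [8, 9]. We know of no earlier near-linear threshold for (1), with or without noise.

Our proofs use harmonic analysis. The upper bound rests on the large sieve [10] and an inequality of Rudelson and Vershynin [11]. Splitting a trigonometric polynomial into a bounded part and a small part goes back to work of Bourgain and Talagrand on subsets of characters; see [12]. Our superlinear lower bound adapts an argument that [12] presents for the Walsh system and attributes to Bourgain. A related obstruction is the peak-to-average power problem in multicarrier communication [13].

## 3 Stochastic ES in High Dimension

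### 3.1 Setup and main result

Throughout, $d\ge3$, $k,\alpha>0$, $\sigma\ge0$ and $r_j\in[1,2]$. The processes $x$ and $\bar x$ share their Brownian motion and their starting point $x_0$. For a step size $0<h\le1/\omega$, the finite-step algorithm is

$$
x_j(t+h)=x_j(t)+h\,a_j\cos\big(\omega_jt+kJ(x(t),t)\big)+\sigma\big(w_j(t+h)-w_j(t)\big),\qquad a_j^2=\frac{2\alpha}h\tan\frac{\omega_jh}2. \tag{3}
$$

In this case times are multiples of $h$. We write $h=0$ for (1), with $a_j^2=\alpha\omega_j$. In both cases $a_j\asymp\sqrt\omega$.

**Assumption 1 (Regularity).** The energy $J$ is $C^2$, and everywhere

$$
\|\nabla^2J\|_{\rm op}\le\Lambda,\qquad|\partial_t\nabla J|\le\Lambda(\sqrt d+|\nabla J|),\qquad|\partial_tJ|\le\Lambda(d+|\nabla J|^2).
$$

For $g\in\mathbb C^d$, put $P_g(t)=\sum_jg_je^{\mathrm ir_jt}$ and $P_g^*(l)=\sup_{[l,l+1]}|P_g|$.

**Assumption 2 (Dither frequencies).** For some $A\ge1$ the ratios have two properties.

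- *Separation:* $|r_i-r_j|\ge1/(Ad)$ for $i\ne j$.
- *Flatness:* with $K_n^2=A\log^3d\,\log n$, every integer $n\ge d$ and every $g\in\mathbb C^d$ satisfy

$$
\sum_{l=0}^{n-1}\big(P_g^*(l)-K_n|g|\big)_+^2\le Ad\,|g|^2 .
$$

**Proposition 1 (Jittered ratios).** Fix $b\in(0,1]$ and $\beta\in(0,1)$. Let

$$
r_j=1+b\,(j-1+\beta U_j)/d,
$$

with $U_j$ independent and uniform on $[0,1]$. With probability at least $1-1/d$, Assumption 2 holds with $A=A(b,\beta)$.

**Theorem 1 (High-dimensional averaging).** Let Assumptions 1–2 hold, let $|\nabla J(x_0,0)|\le\Lambda\sqrt d$, and fix $T\ge1$. For $\omega\ge d$ and $0<\varepsilon\le\frac12$, set

$$
L=\log(\omega/\varepsilon),\qquad\eta=(\log d)^{3/2}L\sqrt{d/\omega}.
$$

There are $c,C>0$, depending only on $k,\alpha,\sigma,\Lambda,A,T$, with the following property. If $L\le d$ and $\eta\le c$, then for every $h\in[0,1/\omega]$,

$$
\mathbb P\Big(\sup_{t\le T}|x(t)-\bar x(t)|>C\eta\sqrt d\Big)\le\varepsilon .
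$$

If the ratios are only separated, the same holds with $\eta=d\sqrt{L/\omega}$.

The proof is in Appendix A. The coordinates interact through one scalar, the inner product of the dither with the gradient. The large sieve controls all the cross terms at once through its $L^2$ norm. What can still go wrong is that this scalar concentrates in short bursts, during which the cosine saturates. Flatness excludes such bursts for a fixed gradient, and a chaining argument extends this to the moving gradient.

### 3.2 The finite-step algorithm

Theorem 1 permits $h=1/\omega$, so the cost is $\omega$ evaluations per unit time. The tangent in (3) matters at such step sizes. With the amplitudes $\sqrt{\alpha\omega_j}$ used in [1], the same proof produces a limit whose $j$th drift component is multiplied by $(\omega_jh/2)\cot(\omega_jh/2)$. That bias persists as $\omega\to\infty$ if the number of steps per period stays fixed.

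### 3.3 Sampling and tracking

**Theorem 2 (Drifting log-Sobolev targets).** Let $\gamma=1$ and $\sigma=\sqrt2$, and let Assumptions 1–2 hold. Suppose that each $\pi_t\propto e^{-J(\cdot,t)}$ satisfies $\mathrm{LSI}(\lambda)$, and that

$$
|\partial_t\nabla J|\le v(\sqrt d+|\nabla J|),\qquad\mathcal W_2(\delta_{x_0},\pi_0)\le\Lambda\sqrt d .
$$

For $\omega\ge d$ and a horizon $H\ge1$, set $\eta=(\log d)^{3/2}\log(\omega H)\sqrt{d/\omega}$. If $\log(\omega H)\le cd$ and $\eta+v\le c$, then for every $h\in[0,1/\omega]$,

$$
\mathcal W_2\big(\mathrm{Law}\,x(t),\pi_t\big)\le C\sqrt d\,\big(e^{-ct}+v+\eta\big)\qquad\text{for all }t\le H .
$$

The constants depend only on $k,\Lambda,\lambda,A$.

For a static target and $\delta\ge e^{-c'd}$, take $H=O(\log(1/\delta))$ and $1/h=\omega=\tilde O(d/\delta^2)$. This gives error $\delta\sqrt d$ after $\tilde O(d/\delta^2)$ evaluations. Every value-only algorithm needs $\Omega(d)$ evaluations already for $\delta=\frac12$ (Appendix C.2).

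### 3.4 A ladder of frequency designs

Let $X(t)=x(t)-x_0-\sigma w(t)$ be the displacement caused by the feedback. The next theorem holds for $h\in[0,1/\omega]$, with either choice of amplitudes from Section 3.2.

**Theorem 3 (Lower bounds).**

(a) Let the ratios form an arithmetic progression with step at least $1/(Ad)$, and let $\omega\ge d$. For $\mathbf n=(1,\dots,1)/\sqrt d$ and *every* energy,

$$
|\mathbf n\cdot X(t)|\le C(1+t)\sqrt{\omega/d}\,\log d .
$$

For $t\le1$, this is $o(\sqrt d)$ when $\omega=o(d^2/\log^2d)$.

(b) Let the ratios be arbitrary and $1\le\omega\le d(\log d)^{0.3}$. There is a unit vector $\mathbf n$ such that $\sup_{t\le1}|\mathbf n\cdot X(t)|=o(\sqrt d)$, uniformly over all energies.

(c) Let the ratios be arbitrary, $d\ge C$ and $\omega\ge Cd$. Some time-dependent energy admissible in Theorem 1 has $\sup_{t\le1}|x-\bar x|\ge c\,d/\sqrt\omega$.

To apply (a) or (b), take $x_0=0$ and the Gaussian energy $J=\frac12|x-\sqrt d\,\mathbf n|^2$. Then $\mathbf n\cdot\bar x(t)=(1-e^{-\gamma t})\sqrt d+O_{\mathbb P}(1)$, while $\mathbf n\cdot x(t)=o_{\mathbb P}(\sqrt d)$. The error per coordinate therefore stays bounded away from zero. Together with Theorem 1, this gives the following orders for $\omega$ at a small fixed accuracy.

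| Ratios | Error | Necessary | Sufficient |
|---|---|---|---|
| evenly spaced | per coordinate | $d^2/\log^2d$ | $d^2\log d$ |
| jittered, or best possible | per coordinate | $d(\log d)^{0.3}$ | $d\log^5d$ |
| jittered, or best possible | Euclidean | $d^2$ | $d^2\log^5d$ |

The prediction of [1] can also be read as concerning Euclidean error when $|\nabla J|$ is bounded independently of $d$. It fails in that reading too, although we do not determine the exact exponent there.

**Proposition 2 (Dimension-free gradients).** Let $\sigma>0$, $h=0$ and $x_0=0$. Let the ratios be evenly spaced, and let $d\le\omega=o(d^{3/2})$. There are smooth static energies with $|\nabla J|+\|\nabla^2J\|_{\rm op}\le C$ for which $\sup_{t\le1}|x-\bar x|\to\infty$ in probability as $d\to\infty$.

Finally, the horizon in Theorem 2 must be finite.

**Theorem 4 (Transience).** Let $J=|x|^2/2$ and $\sigma=\sqrt2$. For all gains and frequencies, the solution of (1) satisfies $|x(t)|\to\infty$ almost surely.

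Hypothesis (W) would imply that $\mathcal W_2(\mathrm{Law}\,x(t),\pi)$ stays bounded for large $\omega$ [1, App. A.6]. It is therefore false for this target.

## A Proofs of Proposition 1 and Theorem 1

### A.1 Jittered ratios are flat

We use two known results. For a Hermitian matrix $M$, let $\|M\|_{(s)}$ be the supremum of $|f^*Mf|$ over unit vectors $f$ with at most $s$ nonzero entries.

- [11, Lemma 3.5]: Let $Y_1,\dots,Y_d\in\mathbb C^n$ have entries of modulus at most one, with $d\le n$. For independent random signs $\epsilon_j$,

$$
\mathbb E\Big\|\sum\epsilon_jY_jY_j^*\Big\|_{(s)}\le C\log(2s)\sqrt{s\log n\log d}\ \Big\|\sum Y_jY_j^*\Big\|_{(s)}^{1/2}.
$$

- [14, Theorem 6.12]: If $Z=\sup_f\sum_jf(Y_j)$, with independent $Y_j$ and functions $0\le f\le1$, then $\log\mathbb Ee^Z\le(e-1)\mathbb EZ$.

*Proof of Proposition 1.* The gaps are at least $b(1-\beta)/d$, which gives separation.

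Fix $n\ge d$, and put $\Theta=\log^3d\log n$ and $s=\lfloor d/\Theta\rfloor$. If $s=0$, flatness is trivial because $|P_g|\le\sqrt d\,|g|$. Otherwise let $Y_j=(e^{\mathrm ir_jl})_{0\le l<n}$ and $Z=\|\sum Y_jY_j^*\|_{(s)}$.

The densities of the $r_j$ sum to at most $d/(b\beta)$ on $[1,2]$. Parseval's identity therefore gives $\|\sum\mathbb EY_jY_j^*\|_{\rm op}\le Cd$. By symmetrization and the first result,

$$
\mathbb EZ\le Cd+C\sqrt{s\Theta\,\mathbb EZ},\qquad\text{so}\qquad\mathbb EZ\le Cd .
$$

The second result, applied to $Z/s$, gives $\mathbb P(Z>2\mathbb EZ+3s\log n)\le n^{-3}$. Sum over $n\ge d$ and pass to adjoints. With probability at least $1-1/d$, for all $n\ge d$,

$$
\sum_{l\in S}|P_g(l)|^2\le Cd\,|g|^2\qquad\text{for all }g\in\mathbb C^d\text{ and }S\subset\{0,\dots,n-1\}\text{ with }\#S\le s .
$$

Taylor expansion gives $P_g^*(l)\le\sum_{p\ge0}|P_{g^{(p)}}(l)|/p!$, where $g_j^{(p)}=r_j^pg_j$. Since $|g^{(p)}|\le2^p|g|$, the same bound holds for $P^*_g$ with a larger $C$. For large $A$, fewer than $s$ indices can then satisfy $P_g^*(l)>K_n|g|$. Taking these indices as $S$ proves flatness. ∎

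### A.2 Notation and two lemmas

Assume $h>0$ until Step 5 below. We allow arbitrary constant phases $\theta_j$ inside the cosines, so that Theorem 1 can later be restarted at any time. Write

$$
t_m=mh,\quad N=\lfloor T/h\rfloor,\quad\tau=d/\omega,\quad K=K_{\lfloor\omega T\rfloor+1},\quad E=(K\sqrt L+L)\sqrt{d\tau}.
$$

If the ratios are only separated, take $K=\sqrt d$, for which flatness is trivial. In both cases $E\le C\eta\sqrt d$, and we may assume $L\sqrt\tau\le1$. With $x_m=x(t_m)$, put

$$
e_m=(e^{\mathrm i(\omega_jt_m+\theta_j)})_j,\qquad u_m=\operatorname{diag}(a)\,e_m/\sqrt\omega,\qquad\psi_m=e^{\mathrm ikJ(x_m,t_m)},
$$

$$
g_m=\nabla J(x_m,t_m),\qquad G(t)=\nabla J(\bar x(t),t),\qquad z_m=x_m-\bar x(t_m).
$$

Dot products are bilinear. The algorithm reads

$$
x_{m+1}=x_m+h\sqrt\omega\operatorname{Re}(u_m\psi_m)+\sigma\Delta w_m .
$$

An interval of length $1/\omega$ contains at most $2/(\omega h)$ grid points. Flatness therefore gives

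$$
h\sum_{m\le N}\big(|u_m\cdot g|-CK|g|\big)_+^2\le C\tau|g|^2\qquad\text{for all }g. \tag{4}
$$

**Lemma 1 (Large sieve).** Let $I$ be a set of consecutive indices, of length $|I|=h\,\#I$. For all vectors $g$ and scalars $f_m$,

$$
\Big\|h\sum_{I}(e_me_m^*-\mathrm{Id})\Big\|_{\rm op}\le C\tau, \tag{5}
$$

$$
h\sum_I|u_m\cdot g|^2\le C(|I|+\tau)|g|^2,\qquad\Big|h\sum_If_me_m\Big|^2\le C(|I|+\tau)\,h\sum_I|f_m|^2. \tag{6}
$$

*Proof.* Montgomery and Vaughan [10] show that if real numbers $\beta_j$ are $\delta$-separated modulo one, then the matrix $\big(\mathbf 1_{i\ne j}/\sin\pi(\beta_i-\beta_j)\big)$ has norm at most $1/\delta$. Sum the geometric series in (5) and apply this with $\beta_j=\omega_jh/2\pi$ and $\delta=h/(2\pi A\tau)$. This proves (5). The first bound in (6) follows, and the second follows by duality. ∎

**Lemma 2 (Low-pass filter).** There are weights $\kappa_l\ge0$, $l\in\mathbb Z$, with $\sum\kappa_l=1$ and $\sum|l|\kappa_l\le C/(\omega h)$, such that

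$$
\Big|h\sum_{0\le m<n}e^{\mathrm i\Omega t_m}(\kappa*\chi)_m\Big|\le C/\omega
$$

for all $n$, all $\Omega\in[2\omega,4\omega]$, and all sequences with $|\chi_m|\le1$.

*Proof.* Take a nonnegative Schwartz function $\phi$ with integral one and Fourier support in $[-1,1]$. Set $\kappa_l=\omega h\,\phi(\omega hl)$. Since $\omega h\le\Omega h\le2\pi-\omega h$, Poisson summation gives $\sum\kappa_l=1$ and $\sum\kappa_le^{\mathrm i\Omega hl}=0$.

Hence $F(l)=\sum_{i\ge l}\kappa_ie^{\mathrm i\Omega hi}$ satisfies $|F(l)|\le\sum_{|i|\ge|l|}\kappa_i$, and so $\sum_l|F(l)|\le C/(\omega h)$. The sum in the lemma equals $h\sum_l\chi_le^{\mathrm i\Omega hl}\big(F(-l)-F(n-l)\big)$. ∎

### A.3 Proof of Theorem 1

**Step 0: localization.** Apply Gaussian concentration to the oscillation of $w$ on each of the $O(\omega^2)$ intervals with endpoints in $\omega^{-1}\mathbb Z\cap[0,T+1]$. Since $L\le d$, with probability at least $1-\varepsilon/4$,

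$$
|w(t)-w(t')|\le C\sqrt{d\,(|t-t'|+1/\omega)}\qquad(t,t'\le T). \tag{7}
$$

On this event, Assumption 1 and Grönwall's inequality give a constant $\Gamma$ such that

$$
|G(t)|\le(\Gamma-1)\sqrt d,\qquad|G(t)-G(t')|\le C\sqrt{d\,(|t-t'|+1/\omega)}. \tag{8}
$$

Define

$$
\nu=N\wedge\min\{m:|g_m|>\Gamma\sqrt d\},\qquad\xi_m=\mathbf 1_{m<\nu}\,g_m\cdot\Delta w_m,\qquad B_m=\frac{|\Delta w_m|^2+\xi_m^2}h .
$$

Also set $c_j=\frac{ha_j}2\big(\cot\frac{\omega_jh}2+\mathrm i\big)$ and $V_m=\operatorname{diag}(c)\,e_m$. Then $|c_j|\le C/\sqrt\omega$, and (3) gives $a_j\operatorname{Re}c_j=\alpha$.

Outside a further event of probability $3\varepsilon/4$,

$$
\max_{0\le t_m-t_l\le1/\omega}\Big|\sum_{i=l}^{m-1}\xi_i\Big|\le C\sqrt{\tau L},\qquad\max_n\Big|\sum_{m<n}\operatorname{Re}(V_m\psi_m)\xi_m\Big|\le C\sqrt{d\tau L},\qquad h\sum_{m<N}B_m^2\le C(dL)^2. \tag{9}
$$

Indeed, $\xi_m$ is conditionally centered Gaussian with variance at most $\Gamma^2dh$. The first two bounds follow from the exponential maximal inequality, with union bounds over $O(\omega)$ intervals and over the $d$ coordinates. For the third, $\|B_m\|_{L^p(\mathbb P)}\le Cpd$; apply Minkowski's and Markov's inequalities with $p=L+3$.

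The rest of the argument is pathwise. Fix $n\le\nu$ and write $\|f\|^2=h\sum_{0\le m<n}|f_m|^2$.

**Step 1: short increments.** Let $l<m\le\nu$ with $t_m-t_l\le2\tau$. By (6) and $|\psi_i|=1$, the feedback displaces $x$ between these times by at most $C\sqrt{\omega\tau(t_m-t_l)}=C\sqrt{d(t_m-t_l)}$. Together with (7) and Assumption 1, this gives

$$
|g_m-g_l|\le C\sqrt{d\,(t_m-t_l+1/\omega)}. \tag{10}
$$

**Step 2: chaining.** We use a dyadic decomposition of Rademacher–Menshov type. Let $s=\lfloor1/(\omega h)\rfloor$, and let $[m]_p$ be the largest multiple of $2^ps$ not exceeding $m$. The level sets of $m\mapsto[m]_p$ are the *level-$p$ intervals*.

Choose $p_0$ with $d\le2^{p_0}<2d$. The level-$p_0$ intervals are called *blocks*, and their length lies in $[\tau/2,2\tau]$. Put

$$
G_m=G(t_{[m]_{p_0}}),\qquad q_m=u_m\cdot g_m,\qquad Q_m=u_m\cdot G_m,\qquad D_n^2=\tau\sum_{\text{block starts }l<n}|z_l|^2 .
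$$

We first show that

$$
\|q\|+\|Q\|\le C\sqrt d,\qquad\|q-Q\|\le C(E+D_n). \tag{11}
$$

Telescope:

$$
g_m-g_{[m]_{p_0}}=(g_m-g_{[m]_0})+\sum_{p<p_0}\big(g_{[m]_p}-g_{[m]_{p+1}}\big).
$$

By (10), the product of the first term with $u_m$ is at most $C\sqrt{d\tau}$. The $p$th term of the sum is constant on each level-$p$ interval $I$, with squared norm at most $Cd|I|$. By (6), its product with $u_m$ has squared norm at most $\sum_IC\tau d|I|\le Cd\tau$. Hence

$$
\|u_m\cdot(g_m-g_{[m]_{p_0}})\|\le C\sqrt{d\tau}\,\log d .
$$

Now apply (6) on each block to $g_{[m]_{p_0}}$, to $G_m$, and to their difference. The difference has norm at most $\Lambda|z_{[m]_{p_0}}|$. This proves (11).

Next we show that $Q=Q^\flat+Q^\sharp$, where

$$
|Q_m^\flat|\le\min\big(|Q_m|,\,CK\sqrt d\big),\qquad\|Q^\sharp\|\le CL\sqrt{d\tau}. \tag{12}
$$

Telescope $G_m-G(0)$ in the same way, over the $O(L)$ levels $p\ge p_0$ with $2^ps\le N$. By (8), the increment on a level-$p$ interval $I$ is a vector $\Delta_I$ with $|\Delta_I|^2\le Cd|I|$.

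Apply (4) to $G(0)$ and to each $\Delta_I$. At a given $m$, the thresholds sum to at most $CK\sqrt d$, because the interval lengths grow geometrically. At a given level, the excesses over the thresholds have total squared norm at most $C\tau\sum_I|\Delta_I|^2\le Cd\tau$. Therefore

$$
\big\|(|Q|-CK\sqrt d)_+\big\|\le CL\sqrt{d\tau}.
$$

Truncating the modulus of $Q$ gives (12).

**Step 3: summation by parts.** Let $v_{m,j}=ha_je_{m,j}/(e^{\mathrm i\omega_jh}-1)$. Then

$$
v_{m+1}-v_m=h\sqrt\omega\,u_m,\qquad\mathrm iv_{m+1}=V_m,\qquad|v_m|\le C\sqrt\tau .
$$

Subtract the ripple, as in [1], by setting $y_m=x_m-\operatorname{Re}(v_m\psi_m)$. With $\Delta J_m=J(x_{m+1},t_{m+1})-J(x_m,t_m)$, we get the exact identity

$$
y_{m+1}-y_m=\sigma\Delta w_m-k\operatorname{Re}\big(V_m\psi_m\,f(\Delta J_m)\big),\qquad f(a)=\frac{e^{\mathrm ika}-1}{\mathrm ik}. \tag{13}
$$

Since $\omega h\le1$, we have $|x_{m+1}-x_m|^2\le Ch(d+B_m)$. For $m<\nu$, Taylor's formula and Assumption 1 give

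$$
\Delta J_m=h\sqrt\omega\operatorname{Re}(q_m\psi_m)+\sigma\xi_m+O\big(h(d+B_m)\big). \tag{14}
$$

The function $f$ is 1-Lipschitz and satisfies $|f(a)-a|\le ka^2/2$. Use both facts at $a=h\sqrt\omega\operatorname{Re}(Q_m^\flat\psi_m)+\sigma\xi_m$. This gives

$$
f(\Delta J_m)=h\sqrt\omega\operatorname{Re}(Q_m\psi_m)+\sigma\xi_m+h\sqrt\omega\,\rho_m,
$$

$$
|\rho_m|\le C\Big(|q_m-Q_m|+|Q_m^\sharp|+\frac{d+B_m+|Q_m^\flat|^2}{\sqrt\omega}\Big).
$$

By (11) and (12), $\big\||Q^\flat|^2\big\|\le CKd$. With (9), it follows that $\|\rho\|\le C(E+D_n)$.

Now sum (13). Bound the $\rho$ term by (6) and the $\xi$ term by (9). We obtain

$$
y_n-y_0-\sigma w(t_n)=-\frac k2\operatorname{Re}\,h\sum_{m<n}\sqrt\omega\,V_m\big(\overline{Q_m}+Q_m\psi_m^2\big)+O(E+D_n). \tag{15}
$$

**Step 4: resonant and non-resonant terms.** Put $\chi_m=\psi_m^2$ for $0\le m\le n$, and extend $\chi$ by its endpoint values to all of $\mathbb Z$. For $1\le l\le s$, (14), (9), (11) and Young's inequality give

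$$
\Big(h\sum_{m\in\mathbb Z}|\chi_{m+l}-\chi_m|^2\Big)^{1/2}\le C\Big(\frac{\|q\|}{\sqrt\omega}+\frac{dL}\omega+\sqrt{\tau L}\Big)\le C\sqrt{\tau L}.
$$

For a general shift $l$, the triangle inequality costs a factor $1+|l|/s$. So $\chi^\circ=\kappa*\chi$ satisfies $\|\chi-\chi^\circ\|\le C\sqrt{\tau L}$. By (12),

$$
\|Q(\chi-\chi^\circ)\|\le CK\sqrt d\,\sqrt{\tau L}+2\|Q^\sharp\|\le CE .
$$

By (6), we may therefore replace $\psi_m^2$ by $\chi^\circ_m$ in (15) at cost $O(E)$.

Since $a_j\operatorname{Re}c_j=\alpha$, the main term of (15) becomes

$$
-\gamma h\sum_{m<n}G_m-\frac k2\operatorname{Re}\,h\sum_{m<n}M_mG_m,\qquad M_m=\operatorname{diag}(c)\big(e_me_m^*-\mathrm{Id}+\chi_m^\circ e_me_m^{\top}\big)\operatorname{diag}(a).
$$

Every partial sum of $hM_m$ has operator norm at most $C\tau$. For $e_me_m^*-\mathrm{Id}$ this is (5). For the last term, Lemma 2 bounds each entry by $C/\omega$, and hence the norm by $Cd/\omega$.

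The sequence $G_m$ has $O(1/\tau)$ jumps, each of size $O(\sqrt{d\tau})$. Abel summation gives

$$
\Big|h\sum_{m<n}M_mG_m\Big|\le C\tau\big(\sqrt d+\tau^{-1}\sqrt{d\tau}\big)\le CE .
$$

**Step 5: Grönwall comparison and removal of the localization.** By (8), $h\sum_{m<n}G_m$ differs from $\int_0^{t_n}G\,dt$ by $O(E)$. Also $|x_m-y_m|\le C\sqrt\tau$. Subtracting (2) therefore gives

$$
|z_n|^2\le CE^2+C\tau\sum_{\text{block starts }l<n}|z_l|^2\qquad(n\le\nu).
$$

There are $O(1/\tau)$ blocks, so the discrete Grönwall inequality yields $\max_{n\le\nu}|z_n|\le CE$. For small $\eta$,

$$
|g_\nu|\le(\Gamma-1)\sqrt d+\Lambda|z_\nu|\le\Gamma\sqrt d .
$$

Hence $\nu=N$, which proves the theorem for $h>0$.

No constant depends on $h$. The noise in (1) is additive and its drift is bounded and locally Lipschitz, so (3) converges to (1) uniformly on $[0,T]$, almost surely, as $h\downarrow0$. The bound passes to the limit. ∎

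## B Proof of Theorem 2

**Step 1: the frozen dynamics.** Let $P^s_u$ be the Langevin semigroup of $J(\cdot,s)$. We use three standard consequences of $\mathrm{LSI}(\lambda)$ and $\nabla^2J\succeq-\Lambda\,\mathrm{Id}$ [15, Chs. 5 and 9]:

$$
\mathcal W_2^2(\mu,\pi_s)\le\tfrac2\lambda\mathrm{KL}(\mu\|\pi_s),\qquad\mathrm{KL}(\mu P_u^s\|\pi_s)\le e^{-2\lambda u}\mathrm{KL}(\mu\|\pi_s),\qquad\mathrm{KL}(\mu P^s_1\|\pi_s)\le C\,\mathcal W_2^2(\mu,\pi_s).
$$

They give a time $T\in[1,C]$, a multiple of $h$ if $h>0$, such that for all $\mu$ and $s$,

$$
\mathcal W_2(\mu P_T^s,\pi_s)\le\tfrac14\mathcal W_2(\mu,\pi_s). \tag{16}
$$

Let $m_s$ be the mean of $\pi_s$. The Poincaré inequality gives $\mathbb E_{\pi_s}|x-m_s|^2\le d/\lambda$. Since $\mathbb E_{\pi_s}\nabla J=0$, it follows that $|\nabla J(x,s)|\le C(|x-m_s|+\sqrt d)$. For $|t-s|\le T$, the transport and log-Sobolev inequalities give

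$$
\mathcal W_2(\pi_s,\pi_t)\le\lambda^{-1}\|\nabla J(\cdot,s)-\nabla J(\cdot,t)\|_{L^2(\pi_s)}\le Cv\sqrt d. \tag{17}
$$

**Step 2: confinement.** Put $\varepsilon=(\omega H)^{-6}$. Let $s$ be a multiple of $T$, and condition on a value of $x(s)$ with $|x(s)-m_s|\le R\sqrt d$. Let $\hat x$ follow the frozen dynamics from $x(s)$, with the same Brownian motion.

Outside an event of probability $2\varepsilon$, the conclusion of Theorem 1 holds on $[s,s+T]$, and the Brownian increments there are at most $C\sqrt d$. Comparing (2) with the frozen equation by Grönwall's inequality then gives

$$
\sup_{[s,s+T]}|x-\hat x|\le C_R(\eta+v)\sqrt d. \tag{18}
$$

Comparison with the noiseless flow gives $|\hat x(s+T)-\mathbb E\hat x(s+T)|\le C\sqrt d$ on this event, with $C$ independent of $R$. By (16), $|\mathbb E\hat x(s+T)-m_s|\le(R/4+C)\sqrt d$. With (17),

$$
|x(s+T)-m_{s+T}|\le\big(R/4+C+C_R(\eta+v)\big)\sqrt d .
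$$

Choose $R\ge\Lambda$ large and then $c$ small, so that the right side is at most $R\sqrt d$. By induction, (18) holds on every window starting in $[0,H]$, outside an event of probability $CH\varepsilon$.

**Step 3: recursion.** The feedback has speed at most $C\sqrt{\omega d}$, and the frozen drift grows linearly. So $\|x(t)-\hat x(t)\|_{L^4}\le C\omega H$ on each of these windows. The exceptional event contributes at most $C\omega H(H\varepsilon)^{1/4}\le C/\sqrt\omega$ to the $L^2$ distance.

Write $W_t=\mathcal W_2(\mathrm{Law}\,x(t),\pi_t)$. Then (16)–(18) give

$$
W_{s+T}\le\tfrac14W_s+C(\eta+v)\sqrt d .
$$

At intermediate times, synchronous coupling gives the same bound with $e^{\Lambda T}$ in place of $\frac14$. Iterating proves the theorem. ∎

## C Lower bounds

### C.1 Proof of Theorem 3

The energy enters the feedback only through a common factor of modulus one. Hence, for every real vector $\mathbf n$ and every $J$,

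$$
|\mathbf n\cdot X(t)|\le\int_0^t\Big|\sum_ja_j\mathbf n_je^{\mathrm i\omega_js}\Big|\,ds. \tag{19}
$$

When $h>0$, integrals in this subsection denote Riemann sums on the grid.

**(a)** Let $\Delta$ be the spacing of the frequencies. Then $\Delta\ge1/A$ and $\Delta h\le2/d$. The amplitudes are monotone in the frequency, so Abel summation gives

$$
\Big|\sum_ja_je^{\mathrm i\omega_js}\Big|\le C\sqrt\omega\,\min\big(d,\,|\sin(\Delta s/2)|^{-1}\big).
$$

Over one period $2\pi/\Delta$, the minimum integrates to at most $C(\log d)/\Delta$. At most $1+t\Delta/2\pi$ periods meet $[0,t]$. Insert this in (19).

**(b)** It suffices to find a real vector $g\ne0$ with

$$
\int_0^1\Big|\sum_jg_je^{\mathrm i\omega_js}\Big|\,ds=o\big((\log d)^{-0.15}\big)\,|g|. \tag{20}
$$

Indeed, (19) then gives the claim for $\mathbf n_j\propto g_j/a_j$.

Give the index $j$ the label $\lfloor\omega_j\log d\rfloor$. For large $d$, the labels lie in $[0,M)$ with $M=\lceil d\log^2d\rceil$. If two labels coincide, the coefficients $+1$ and $-1$ on those indices prove (20).

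Otherwise the labels form a set $S_0$ of size $d$. Choose $p$ with $2^p\le(\log d)^{0.995}<2^{p+1}$. Following Szemerédi's cube argument, define $S_{i+1}=S_i\cap(S_i-b_{i+1})$. Here the integer $b_{i+1}$ maximizes $\#S_{i+1}$, subject to avoiding the at most $3^i$ combinations of $b_1,\dots,b_i$ with coefficients in $\{0,\pm1\}$.

As long as $\#S_i\ge2\cdot3^i$, averaging over shifts gives

$$
\#S_{i+1}\ge\frac{(\#S_i)^2-3^i\,\#S_i}{2M}\ge\frac{(\#S_i)^2}{4M}.
$$

By induction, $\#S_i\ge4M(d/4M)^{2^i}=d^{1-o(1)}$ for all $i\le p$. So $S_0$ contains $2^p$ distinct labels $b_0+\sum_{i\in F}b_i$, indexed by the subsets $F\subset\{1,\dots,p\}$.

For $\phi\in(\mathbb R/2\pi\mathbb Z)^p$, give the corresponding frequencies the coefficients $\exp(\mathrm i\sum_{i\in F}\phi_i)$. Call the resulting polynomial $R_\phi$. For $s\in[0,1]$,

$$
|R_\phi(s)|\le\prod_{i=1}^p\big|1+e^{\mathrm i(\phi_i+b_is/\log d)}\big|+\frac{2^p}{\log d}.
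$$

Each factor has mean $4/\pi$ over $\phi_i$. Hence some $\phi$ satisfies $\int_0^1(|R_\phi|+|R_{-\phi}|)\le4(4/\pi)^p$.

The polynomials $(R_\phi+R_{-\phi})/2$ and $(R_\phi-R_{-\phi})/2\mathrm i$ have real coefficient vectors, and one of these has norm at least $2^{(p-1)/2}$. For that vector $g$, the integral in (20) is at most $C(8/\pi^2)^{p/2}|g|$. Since $0.995\log_2(\pi^2/8)>0.301$, this proves (20).

**(c)** Take $J(x,t)=\frac{\Lambda d}{2\omega}\sin\omega_1t$ and put $\beta=k\Lambda d/(2\omega)$. Then $\nabla J=0$, so $x-\bar x=X$. The expansion $\cos(\theta+\beta\sin\theta)=\cos\theta-\beta\sin^2\theta+O(\beta^2)$ gives

$$
X_1(t)=-a_1\big(\beta t/2+O(\beta^2+1/\omega)\big)\qquad(t\le1).
$$

At a grid time in $[\frac12,1]$, this has modulus at least $c\,d/\sqrt\omega$ once $d$ and $\omega/d$ are large. ∎

### C.2 All value-only algorithms

We recall the standard argument. Let $J=|x|^2/2-\mu\cdot x$, with $\mu\sim\mathcal N(0,I)$. Each query reveals one linear functional of $\mu$. After $n$ adaptive queries, therefore, $\mathbb E\big|\mathbb E[\mu\mid\text{data}]\big|^2\le n$.

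Let $Y$ be the output, projected onto the ball of radius $4\sqrt d$. Then $\mathbb E[\mu\cdot Y]\le4\sqrt{nd}$. Suppose the Wasserstein error is at most $\sqrt d/2$ whenever $|\mu|\le2\sqrt d$. For those $\mu$ we have $|\mathbb E[Y\mid\mu]-\mu|\le\sqrt d/2+o(1)$, so $\mathbb E[\mu\cdot Y]\ge(\frac12-o(1))d$. Thus $n\ge d/64-o(d)$.

### C.3 Proof of Proposition 2

The idea is that $|x(t)|\approx\sigma\sqrt{dt}$ serves as a clock. A static energy can use it to keep its gradient aligned with the dither.

**Step 1: the energy.** Let $\Delta\le2\omega/d$ be the spacing of the frequencies. Choose integers $n\to\infty$ with $n\le d/4$ and $n\Delta=o(\sqrt d)$. Put $j=\lfloor d/2\rfloor$ and $s_l=l^2/(\sigma^2d)$. Define $b_l\in\mathbb R^d$ by

$$
b_{l,j+i}=n^{-1/2}(1-|i|/n)_+\sqrt{\omega_j/\omega_{j+i}}\,\cos(i\Delta s_l),
$$

so that $|b_l|\le2$. Let $\varphi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\varphi(\cdot-l)=1$. Set

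$$
J(x)=\frac\pi{8k}\sum_{l\ge2}\varphi(|x|-l)\tanh(b_l\cdot x).
$$

Its gradient and Hessian are bounded independently of $d$.

Write $D$ for the drift in (1), $\theta=\omega_jt+kJ$, and $F_n(s)=\sum_{|i|<n}(1-|i|/n)\cos(is)\ge0$ for the Fejér kernel. Then

$$
D\cdot b_l=\sqrt{\alpha\omega_j}\,A_l(t)\cos\theta,\qquad A_l(t)=\frac{F_n(\Delta(t-s_l))+F_n(\Delta(t+s_l))}{2\sqrt n}\ge0 .
$$

**Step 2: an upper bound if the error is bounded.** Fix $B$, and work on the event $\mathcal A=\{\sup_{t\le1}|x-\bar x|\le B\}$. There $|x-\sigma w|\le B+C$.

Outside an event of vanishing probability, $|x|\ge c\sqrt d$ on $[\frac12,1]$, and so $\operatorname{tr}\nabla^2J(x)=O(\sqrt d)$. Moreover, $\mathbb E|\sum_ia_ie^{\mathrm i\omega_it}w_i(t)|\le C\sqrt{\omega d}$ implies $\int_{1/2}^1|D\cdot x|/|x|\,dt=O_{\mathbb P}(\sqrt\omega)$. Itô's formula gives

$$
d\Big(x_j-\sqrt{\tfrac\alpha{\omega_j}}\sin\theta\Big)=\sigma\,dw_j-k\sqrt{\tfrac\alpha{\omega_j}}\cos\theta\,d[J(x)]+O(\omega^{-1/2})\,dt .
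$$

Expand $d[J(x)]$ and integrate over $[\frac12,1]$. Since $\omega\ge d$, the martingale, Hessian and radial terms all contribute $O_{\mathbb P}(1)$. Hence, on $\mathcal A$,

$$
\int_{1/2}^1\cos^2\theta\sum_l\varphi(|x|-l)\operatorname{sech}^2(b_l\cdot x)\,A_l(t)\,dt=O_{\mathbb P}(1). \tag{21}
$$

**Step 3: a lower bound.** Call $t$ *good* if $\sigma\big||w(t)|-\sqrt{dt}\big|\le M$, and if $|b_l\cdot w(t)|\le M$ for all $l$ with $|l-\sigma\sqrt{dt}|\le2M$. By Gaussian tail bounds and Markov's inequality, the bad times in $[\frac12,1]$ have measure at most $\frac18$, except with a probability that vanishes as $M\to\infty$, uniformly in $d$.

Fix a large $M$. On $\mathcal A$, at a good time, every contributing $l$ has $|t-s_l|\le CM/\sqrt d$. Thus $A_l(t)\ge\sqrt n/4$ for large $d$. Since $|kJ|\le\pi/8$, we also have $\cos^2\theta\ge c$ on a subset of $[\frac12,1]$ of measure $\frac14-o(1)$.

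The integral in (21) is therefore at least $c_M\sqrt n$, which tends to infinity. This forces $\mathbb P(\mathcal A)\to0$. ∎

## D Proof of Theorem 4

Let $R=|x|$, $\psi=e^{\mathrm ikR^2/2}$ and $\zeta=\psi\sum_ja_je^{\mathrm i\omega_jt}x_j$. The drift $D$ of (1) satisfies $D\cdot x=\operatorname{Re}\zeta$. The generator is $\mathcal L=\partial_t+\Delta+D\cdot\nabla$.

Suppose $f(x,t)$ is smooth off the origin, homogeneous of degree $p$ in $x$, and a trigonometric polynomial in $t$. For $n=1,2$ and $R\to\infty$,

$$
\mathcal L(f\psi^n)=\big(-n^2k^2R^2+\mathrm ink\operatorname{Re}\zeta\big)f\psi^n+O(R^p).
$$

Here constants may depend on $d$ and $\omega$. Define

$$
F_0=R^{-1/2},\qquad F_1=-\frac{\operatorname{Re}\zeta}{2k^2R^{9/2}},\qquad F_2=\frac{\operatorname{Im}(\zeta^2)}{16k^3R^{13/2}}.
$$

Then

$$
\mathcal LF_0=-\frac{d-5/2}{2R^{5/2}}-\frac{\operatorname{Re}\zeta}{2R^{5/2}},
$$

$$
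\mathcal LF_1=\frac{\operatorname{Re}\zeta}{2R^{5/2}}+\frac{\operatorname{Im}(\zeta^2)}{4kR^{9/2}}+O(R^{-7/2}),\qquad\mathcal LF_2=-\frac{\operatorname{Im}(\zeta^2)}{4kR^{9/2}}+O(R^{-7/2}).
$$

Since $d\ge3$, the sum $F=F_0+F_1+F_2$ satisfies $F\asymp R^{-1/2}$ and $\mathcal LF\le0$ for $R\ge R_0$, uniformly in $t$.

Let $R_2>R_1\ge R_0$. By optional stopping, a path at radius $R_2$ later reaches radius $R_1$ with probability at most $C\sqrt{R_1/R_2}$. The drift is bounded and the noise is nondegenerate, so the process leaves every ball almost surely. Letting $R_2\to\infty$ shows that it almost surely leaves the ball of radius $R_1$ for good. Since $R_1$ was arbitrary, $|x(t)|\to\infty$. ∎
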